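# Information Loss Is the Statistical Price of Learned Sparse Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan and Tan bound the generalization gap of attention on $M$ of $L$ tokens by a quantity of order $\sqrt{(M/n)(\log(eL/M)+\log(1+2/\epsilon))}$. They require an input-independent support and weights quantized at resolution $\epsilon$, and they leave Top-$M$ routing open. We prove a bound for learned Top-$M$ routing with exact softmax weights that contains theirs up to a constant. The cost of routing is governed by the information loss $\kappa=-\log(1-\alpha)$, where $\alpha$ is the truncation mass of the learned model on the training set. Neither $M$ nor $L$ appears in the routing term. For a head with $P$ parameters, affine $B$-Lipschitz scores and $\kappa\le K$, we determine the minimax excess risk up to absolute constants:
$$
\min\Big\{1,\sqrt{\tfrac Pn\min\{K+\log B,\ \log L\}}\Big\}.
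$$
When $\kappa$ varies across inputs, we identify the average of $\kappa$ that gives the sharp rate. For $H$ routed softmax layers and a fixed budget, the pseudo-dimension grows like $PH\log L$ in the worst case. Since $\kappa\le\log(L/M)$, the worst-case rate of a routed layer improves as the budget grows, which reverses the fixed-support trade-off.

## 1 Introduction

Sparse attention lets each query read only $M$ of the $L$ available keys. Fan and Tan [1] analyze this restriction as a trade-off. A smaller budget discards more attention mass, but it also shrinks their capacity term $M\log(eL/M)+M\log(1+2/\epsilon)$. That term is derived for a support and weights that do not depend on the input. In Top-$M$ attention both depend on the input, and the support is a discontinuous function of the parameters. This raises two questions: what does learned selection cost in samples, and how is that cost related to the discarded mass?

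We show that the discarded mass determines the cost. The usual treatment of the discontinuity counts all selection patterns on the sample, and so pays at least $\log L$ per parameter. Most patterns need not be distinguished, because exchanging a few light keys hardly changes the output. We instead weight each inversion of two keys by their dense attention probabilities. Passing from dense to sparse weights magnifies errors by $1/(1-\alpha)$, and the logarithm of this factor is exactly the information loss. Our contributions are the following.

- **An information-loss bound.** Theorem 4.1 controls a multi-head Top-$M$ layer through the information loss observed at the learned parameters. It needs no quantization and no margin between scores, and it has no $\log n$ factor.
- **Matching lower bounds.** Theorem 4.5 gives the minimax rate jointly in the parameter count, sample size, length, score scale and information loss. Theorem 4.6 shows sharpness when the information loss varies across inputs.
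- **Depth.** Theorem 4.7 extends the $PH\log L$ law from hard attention to Top-$M$ softmax networks. Proposition 4.8 shows that $\log L$ is unavoidable with two layers, even when the information loss is bounded.

Section 2 discusses earlier work. Section 3 relates information loss to the stability of selection, and Section 4 states the generalization bounds. Section 5 draws consequences for design, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

We group earlier results by the part of the problem they address.

### 2.1 Truncation Error in Sparse Attention

Tzachristas et al. [2] show that the total variation and Kullback–Leibler (KL) divergences caused by truncation equal $\alpha$ and $-\log(1-\alpha)$. Fan and Tan [1] express the Jensen–Shannon (JS) divergence as an increasing function of $\alpha$. In both papers $\alpha$ measures approximation error. Here it also controls estimation error.

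### 2.2 Generalization in Transformers

The norm-based bounds of [3, 4] use the continuity of dense softmax attention, which fails under Top-$M$ selection. Yang, Srebro and Li [5] prove a VC bound $O(PH\log(PL))$ for hard-attention Transformers, with a nearly matching lower bound. Our lower-bound constructions adapt their retrieval gadget. For dense softmax Transformers of fixed size, Dooley et al. [6] obtain VC dimension $O(L^4)$. Furuya, de Hoop and Peyré [7] use exponential sums to show that the VC dimension is infinite when the length is unrestricted. We use that idea in Proposition 4.8.

### 2.3 The Complexity of Routing

The closest results concern mixtures of experts, with experts in the role of keys. Zhao, Wang and Wang [8] and Ghosh, Nguyen and Rinaldo [9] count selection patterns. In our notation, their routing entropy is of order $d_N(\log n+M\log(eL/M))$, where $d_N$ is the Natarajan dimension of the router. For linear gates, [9] reduces this to order $P\log(enL^2/P)$ and derives fast rates under squared loss. That paper also concludes that sparsity does not reduce worst-case sample complexity, and shows that some combinatorial assumption on the router is necessary.

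We replace the factor $\log(enL^2/P)$ in the generalization gap by the information loss, and we prove that this dependence is optimal. Our tools are Haussler's packing theorem [10] and Dudley's integral [11].

## 3 Information Loss and the Stability of Selection

This section treats a single attention row. We first define its information loss, then bound the effect of a change in the selected set.

### 3.1 Notation and Setting

Write $[L]=\{1,\dots,L\}$ and fix a budget $1\le M\le L$. Logarithms are natural, $\mathrm{TV}$ is half the $\ell_1$ distance, and $c,C$ denote positive absolute constants. We assume the usual measurability of suprema.

**Definition 3.1 (Dense and Top-$M$ attention).** A score vector is an element $s\in[-\infty,\infty)^L$ with at least one finite entry. Keys with finite scores are *visible*, and the others are *masked*. The support $S$ consists of the $M$ visible keys of highest score, with ties resolved in favor of the smaller index. If fewer than $M$ keys are visible, $S$ contains all of them. The dense and sparse distributions are $p=\operatorname{softmax}(s)$ and $q=p(\cdot\mid S)$.

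**Definition 3.2 (Information loss).** The truncation mass is $\alpha=1-p(S)$, and the information loss is
$$
\kappa(s)=D_{\mathrm{KL}}(q\|p)=-\log(1-\alpha).
$$

The $M$ largest probabilities sum to at least $M/L$, so $0\le\kappa\le\log(L/M)$.

### 3.2 An Exchange Inequality

Call two score vectors *$\eta$-close* if they have the same visible keys and differ by at most $\eta$ on each of them.

**Lemma 3.3 (Stability).** If $s,s'$ are $\eta$-close, then $|\kappa(s)-\kappa(s')|\le2\eta$. Moreover, $\mathrm{TV}(p(\cdot\mid A),p'(\cdot\mid A))\le2\eta$ for every nonempty set $A$ of visible keys.

Thus the information loss is continuous in the scores, although $q$ is not. The next lemma bounds the jumps of $q$.

**Lemma 3.4 (Exchange inequality).** Let $s$ and $s'$ both be $\eta$-close to $s^\circ$. Put $\pi=\operatorname{softmax}(s^\circ)$ and
$$
I_\pi(s,s')=\sum_{j,k}\pi_j\pi_k\,\big|\mathbb 1[s_j>s_k]-\mathbb 1[s'_j>s'_k]\big|.
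$$
Then
$$
\mathrm{TV}(q,q')\le4\eta+e^{\kappa(s)+3\eta}\sqrt{I_\pi(s,s')}.
$$

The lemma is a weighted form of a familiar fact about rankings: if two top lists each have $r$ elements absent from the other, the rankings disagree on at least $r^2$ pairs [12].

### 3.3 Averaging the Information Loss

**Definition 3.5.** For a nonnegative random variable $X$, let
$$
\Gamma(X)=\int_0^\infty\sqrt{\Pr(X>v^2)}\,dv.
$$

This is the Lorentz $L_{2,1}$ functional of $\sqrt X$. It is monotone in $X$ and satisfies $\Gamma(X)^2\le\sup X$. By Markov's inequality the integrand is at most $\min\{1,(\mathbb EX^2)^{1/2}/v^2\}$, so also $\Gamma(X)^2\le4(\mathbb EX^2)^{1/2}$.

## 4 Generalization Bounds for Learned Routing

We first give upper bounds for one routed layer, then prove their optimality, and finally consider depth.

### 4.1 Upper Bounds via Information Loss

An example $z$ has $T$ query positions, and the layer has $h$ heads. A parameter $\theta\in\Theta$ assigns a score vector $s_\theta(z,t,a)$ to position $t$ and head $a$. Let $q_\theta(z,t,a)$ be its Top-$M$ distribution. The loss is
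$$
\ell(\theta,z)=\frac1T\sum_{t=1}^T\varphi\big(\theta,z,t;\,q_\theta(z,t,1),\dots,q_\theta(z,t,h)\big),\qquad\varphi\in[0,1].
$$
The function $\varphi$ includes the values, any subsequent position-wise network and the label. Let $R(\theta)$ be the expected loss, and let $\widehat R(\theta)$ be its mean over i.i.d. examples $z_1,\dots,z_n$.

**Assumption 1 (Continuity apart from selection).** There are a pseudometric $\rho:\Theta^2\to[0,\infty]$ and a constant $\Lambda\ge1$ such that, for all arguments:

(a) $|\varphi(\theta,z,t;q_1,\dots,q_h)-\varphi(\theta',z,t;q'_1,\dots,q'_h)|\le\Lambda\big(\rho(\theta,\theta')+\max_a\mathrm{TV}(q_a,q'_a)\big)$;

(b) if $\rho(\theta,\theta')<\infty$, then $s_\theta(z,t,a)$ and $s_{\theta'}(z,t,a)$ are $\rho(\theta,\theta')$-close.

**Assumption 2 (Comparison dimension).** For every $U\subseteq\Theta$ of diameter at most $1$, the class of functions
$$
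(z,t,a,j,k)\mapsto\mathbb 1\big[s_\theta(z,t,a)_j>s_\theta(z,t,a)_k\big],\qquad\theta\in U,
$$
has VC dimension at most the integer $D$.

Assumption 2 concerns a single comparison of two keys. Let $N(\eta)$ be the smallest number of sets of diameter at most $\eta$ that partition $\Theta$, and put
$$
\mathcal J=\int_0^1\sqrt{\log N(u/\Lambda)}\,du.
$$
This is the usual entropy integral for the dense model. Finally, define
$$
\kappa_\theta(i,t)=\max_a\kappa\big(s_\theta(z_i,t,a)\big),\qquad\widehat\Gamma(\theta)=\Gamma(\kappa_\theta),
$$
where $(i,t)$ is uniform on $[n]\times[T]$. The quantity $\widehat\Gamma(\theta)$ is computed from the training scores, and $\widehat\Gamma(\theta)^2\le\log(L/M)$.

**Theorem 4.1 (Information-loss generalization bound).** Under Assumptions 1 and 2, for every $\delta\in(0,1)$, with probability at least $1-\delta$ all $\theta\in\Theta$ satisfy
$$
|R(\theta)-\widehat R(\theta)|\le\frac C{\sqrt n}\Big(\mathcal J+\sqrt D\,\widehat\Gamma(\theta)+\sqrt{D\log(2h\Lambda)}+\sqrt{\log(2/\delta)}\Big).
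$$

**Corollary 4.2 (Dot-product attention).** Let $\Theta$ lie in the unit ball of a norm on $\mathbb R^P$. Suppose Assumption 1 holds with $\rho(\theta,\theta')=B\|\theta-\theta'\|$ for some $B\ge1$, and every visible score is a polynomial of degree at most two in $\theta$. Then, with probability at least $1-\delta$, all $\theta$ satisfy
$$
|R(\theta)-\widehat R(\theta)|\le C\sqrt{\frac{P\big(\widehat\Gamma(\theta)^2+\log(2h\Lambda B)\big)+\log(2/\delta)}n}.
$$

For example, take the scores $x_t^\top W_QW_K^\top x_j/\sqrt{d_{qk}}$ with the bounds used in [1]: token norms at most $\gamma$ and spectral norms at most $C_W$. Let $\|\theta\|$ be the largest spectral norm divided by $C_W$. Then $B=\max\{1,2\gamma^2C_W^2/\sqrt{d_{qk}}\}$ is admissible. A head output is $2\gamma C_W$-Lipschitz in total variation, so a Lipschitz readout and loss give a constant $\Lambda$ independent of $L$ and $M$.

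**Remark 4.3 (The fixed-support case).** The entropy-based theorem of [1] concerns at most $(eL/M)^M(1+2/\epsilon)^M$ pairs of a support and a weight vector. Take the scores to be the logarithms of the weights, let $\rho=\infty$ between distinct hypotheses, and let $\varphi$ be any $[0,1]$-valued function of $(\theta,z)$. Then $D=0$ and
$$
\mathcal J^2\le M\log(eL/M)+M\log(1+2/\epsilon).
$$
So Theorem 4.1 contains that bound up to a constant. The static aggregation class of [1] needs no new argument. It lies in the convex hull of $2L$ functions bounded by $\gamma$, so Massart's classical lemma [13] bounds its Rademacher complexity by $\gamma\sqrt{2\log(2L)/n}$.

When the scores are very large, the following bound is better. It does not use Assumption 1(b).

**Theorem 4.4 (Unbounded scores).** Suppose Assumption 1(a) holds and the masks do not depend on $\theta$. Suppose the class
$$
(z,t,a,j,k,\tau)\mapsto\mathbb 1\big[s_\theta(z,t,a)_j>s_\theta(z,t,a)_k+\tau\big],\qquad\theta\in\Theta,
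$$
with $\tau\in\mathbb R$, has VC dimension at most $D_+$. Then, with probability at least $1-\delta$,
$$
\sup_\theta|R(\theta)-\widehat R(\theta)|\le\frac C{\sqrt n}\Big(\mathcal J+\sqrt{D_+\log(2h\Lambda L)}+\sqrt{\log(2/\delta)}\Big).
$$

### 4.2 Minimax Optimality

The lower bounds hold for one head with one learned query. An *affine head of scale $B$* consists of a parameter set $\Theta\subseteq[0,1]^P$ and an input set $\mathcal X$. An input gives each key $j\in[L]$ a bias $b_j\in[-\infty,\infty)$, a vector $c_j$ with $\|c_j\|_1\le B$, and a value $v_j\in[-1,1]$. The scores and the prediction are
$$
s_\theta(x)_j=b_j+\langle\theta,c_j\rangle,\qquad f_\theta(x)=\operatorname{clip}_{[-1,1]}\Big(2\sum_jq_\theta(x)_j\,v_j\Big).
$$
Labels are $y\in\{\pm1\}$, and the loss of a predictor $f$ is $(1-yf(x))/2$. The minimax excess risk is
$$
\inf_{\hat f}\sup_\mu\Big(\mathbb E\,R(\hat f)-\inf_{\theta\in\Theta}R(\theta)\Big).
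$$
Here $\mu$ ranges over distributions on $\mathcal X\times\{\pm1\}$, and the learner may output any function $\mathcal X\to[-1,1]$. Let $\mathfrak E_n(K)$ be the supremum of this risk over affine heads of scale $B$ whose information loss is at most $K$ on $\Theta\times\mathcal X$.

**Theorem 4.5 (Sharp rate).** For all $n,P\ge1$, $L\ge2$, $1\le M\le L$, $B\ge24$ and $1\le K\le1+\log(L/M)$,
$$
\mathfrak E_n(K)\asymp\min\Big\{1,\sqrt{\frac Pn\min\{K+\log B,\ \log L\}}\Big\},
$$
with absolute implied constants.

Once $K$ is given, the rate does not depend on the budget. The next result shows that $\Gamma$ is the correct average when the information loss varies.

**Theorem 4.6 (Sharpness for a prescribed profile).** Let $L\ge2M$ and $\beta\in(0,1]$. Let $m$ be any random variable with values in $\{1,\dots,\lfloor\log_2(L/M)\rfloor\}$. There are an affine head of scale $2\beta$ and a random input $x$, coupled with $m$, such that
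$$
m\log2-\beta\le\kappa(s_\theta(x))\le m\log2\qquad\text{for all }\theta\in\Theta.
$$
For all sufficiently large $n$, the minimax excess risk over distributions with this input marginal lies between $\frac1{64}\Gamma(m)\sqrt{P/n}$ and $C\,\Gamma(m)\sqrt{P/n}$.

In particular, the mean information loss cannot replace $\widehat\Gamma^2$ in Theorem 4.1. To see this, give $m=2^l$ probability $2^{-l}$ for $l=1,\dots,k$, and put the remaining mass at $1$. Then $\mathbb Em\le k+1$, while $\Gamma(m)\ge(1-2^{-1/2})k$.

### 4.3 Several Routed Layers

A *Top-$M$ architecture* has $P$ real parameters and $H$ layers of $h$ heads. It acts on token states $x_1,\dots,x_L\in\mathbb R^d$, with masks independent of $\theta$. In layer $l$, head $a$ at position $t$ uses the scores $\psi_{l,a}(\theta,x_t,x_j)$. It returns the Top-$M$ softmax average $o_{t,a}$ of the values $v_{l,a}(\theta,x_j)$. The new state is $\Phi_l(\theta,x_t,o_{t,1},\dots,o_{t,h})$, and the output after the last layer is $\Psi(\theta,x_L)\in\mathbb R$.

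We require these maps to be independent of $L$ and definable in the real exponential field. This includes everything built from arithmetic, square roots, maxima and exponentials, such as ReLU or SiLU networks, residual connections and layer normalization. Weights and inputs may be unbounded.

**Theorem 4.7 (Deep Top-$M$ networks).** For every Top-$M$ architecture there is a constant $C_0$, independent of $L$, such that its pseudo-dimension on inputs of length $L$ is at most
$$
5PH\log L+C_0.
$$
For all $P,H,M$, some Top-$M$ architecture has pseudo-dimension at least $PH\lfloor\log_2((L-1)/M)\rfloor$ for every $L>M$.

The constant $C_0$ depends on the architecture, including $M$, and our proof does not make it explicit. The theorem therefore describes growing lengths at a fixed budget.

**Proposition 4.8 (Limit of the one-layer law).** Let $L=2M\ge4$. There is a model with parameters in $[0,1]^P$ and two attention rows, the output of the first being the query of the second, with the following properties. Its visible scores and its values lie in $[-1,1]$, and its scores are $4$-Lipschitz in $\|\theta\|_\infty$. Both rows have $\kappa\le\log2$. Its minimax excess risk is at least $c\min\{1,\sqrt{P\log L/n}\}$.

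Hence the bound of Corollary 4.2 does not extend to two layers. The obstruction is that second-layer comparisons can have dimension of order $P\log L$.

### 4.4 Comparing the Bounds

Table 1 lists the entropy charged for selection in each analysis. The associated contribution to the gap is the square root of this entropy divided by $n$.

| Result | Selection rule | Selection entropy |
|---|---|---|
| Fan and Tan [1] | One input-independent support | $M\log(eL/M)$ |
| Pattern counting [8, 9] | General Top-$M$ gate | $d_N(\log n+M\log(eL/M))$ |
| Ghosh et al. [9] | Linear Top-$M$ gate | $P\log(enL^2/P)$ |
| Corollary 4.2 | Linear or dot-product Top-$M$ | $P\,\widehat\Gamma(\theta)^2\le P\log(L/M)$ |

*Table 1: Selection terms, up to constants. Terms for precision, Lipschitz constants and the number of heads are omitted.*

## 5 Implications for Architecture and Training

These consequences concern one routed layer and worst-case guarantees.

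### 5.1 Choosing the Budget

For fixed scores, increasing $M$ cannot increase $\kappa$. The JS error and the routing term therefore improve together. At $K=1+\log(L/M)$ the constraint in Theorem 4.5 is void, and for constant $B$ and large $n$ the rate becomes
$$
\sqrt{P\log(eL/M)/n}.
$$
The budget $M=\sqrt L$, suggested in [1] on the basis of fixed supports, thus has the same worst-case order as $M=1$.

### 5.2 Norm Control and Attention Concentration

Theorem 4.6 holds for arbitrarily small $\beta$, so shrinking the scores does not remove the cost of routing. Concentrating attention on the retained keys does reduce it. If the truncation mass is at most $1/2$ on all training rows, Corollary 4.2 has the order of the dense bound, for every $M$ and $L$.

## 6 Conclusion and Open Directions

For a Top-$M$ layer, the KL divergence between sparse and dense attention measures both the information discarded and the per-parameter cost of learning the selection. The resulting rate is optimal up to absolute constants. At a fixed budget, deep networks have capacity logarithmic in the length. Two questions remain open: the dependence of deep networks on $M$, and the corresponding law when a separate indexer selects the keys.

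## Appendix A. Stability of Selection

This appendix proves the two lemmas of Section 3.

### A.1 Proof of Lemma 3.3

For $j\in A$, the ratio $p'(j\mid A)/p(j\mid A)$ lies in $[e^{-2\eta},e^{2\eta}]$. The total variation distance is therefore at most $1-e^{-2\eta}\le2\eta$. The same ratio bound holds for $p'_j/p_j$ at every visible key. Since $e^{-\kappa(s)}=\max_{|A|\le M}p(A)$, it follows that $|\kappa(s)-\kappa(s')|\le2\eta$. ∎

### A.2 Proof of Lemma 3.4

Let $S,S'$ be the two supports, and put $A=S\setminus S'$ and $A'=S'\setminus S$. These sets are disjoint and have the same size.

Take $j\in A$ and $k\in A'$. Then $s_j\ge s_k$ and $s'_j\le s'_k$. If both were equalities, the tie rule would order $j$ and $k$ in the same way for both vectors, which is impossible. So at least one of the pairs $(j,k)$ and $(k,j)$ contributes to $I_\pi$. Summing over $A\times A'$ gives
$$
\pi(A)\pi(A')\le I_\pi(s,s').
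$$

The same two inequalities give $|s^\circ_j-s^\circ_k|\le2\eta$. Pairing the elements of $A$ with those of $A'$ shows that each of $\pi(A),\pi(A')$ is at most $e^{2\eta}$ times the other. Hence
$$
\max\{\pi(A),\pi(A')\}\le e^\eta\sqrt{I_\pi(s,s')}.
$$

Also $\pi(S)\ge e^{-2\eta}p(S)=e^{-2\eta-\kappa(s)}$. Therefore
$$
\begin{aligned}
\mathrm{TV}\big(\pi(\cdot\mid S),\pi(\cdot\mid S')\big)
&=1-\frac{\pi(S\cap S')}{\max\{\pi(S),\pi(S')\}}\\
&=\frac{\max\{\pi(A),\pi(A')\}}{\max\{\pi(S),\pi(S')\}}
\le e^{\kappa(s)+3\eta}\sqrt{I_\pi(s,s')}.
\end{aligned}
$$
By Lemma 3.3, $q$ is within $2\eta$ of $\pi(\cdot\mid S)$, and $q'$ is within $2\eta$ of $\pi(\cdot\mid S')$. The triangle inequality finishes the proof. ∎

## Appendix B. Proofs of the Upper Bounds

This appendix proves the results of Section 4.1.

### B.1 Standard Tools

**Packing [10].** For a class of indicator functions of VC dimension at most $D$, a probability measure $Q$ and $\xi\in(0,1]$, every $\xi$-separated subset in $L_1(Q)$ has at most $e(D+1)(2e/\xi)^D$ elements. Take a maximal $\xi/2$-separated set and use $e(D+1)\le(2e)^D$ for $D\ge1$. This gives a partition of the class into at most
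$$
(60/\xi)^D\tag{1}
$$
parts of $L_1(Q)$-diameter at most $\xi$. For $D=0$ the class has one element, so (1) still applies.

**Chaining [11].** Let $\mathcal F$ be a class of $[0,1]$-valued functions, and let $N_2(\varepsilon,\mathcal F)$ be its covering number in the empirical $L_2$ metric. Its empirical Rademacher complexity satisfies
$$
\widehat{\mathcal R}(\mathcal F)\le\frac C{\sqrt n}\int_0^1\sqrt{\log N_2(\varepsilon,\mathcal F)}\,d\varepsilon.\tag{2}
$$

**Uniform deviation [13, Theorem 3.3].** With probability at least $1-\delta$,
$$
\sup_{f\in\mathcal F}\Big|\mathbb Ef-\frac1n\sum_if(z_i)\Big|\le2\widehat{\mathcal R}(\mathcal F)+3\sqrt{\frac{\log(4/\delta)}{2n}}.\tag{3}
$$

### B.2 Proof of Theorem 4.1

We may assume $\mathcal J<\infty$. Fix the sample, and let $\nu$ be the uniform measure on pairs $b=(i,t)$. Write $s_\theta(b,a)=s_\theta(z_i,t,a)$, and let $F_\theta(b)$ be the $t$-th value of $\varphi$ in the definition of $\ell(\theta,z_i)$. By Jensen's inequality, the empirical $L_2$ distance between two losses is at most $\|F_\theta-F_{\theta'}\|_{L_2(\nu)}$.

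Fix a set $U$ of diameter at most $1$ and any $\theta_*\in U$. Put $\mathcal F_U=\{\ell(\theta,\cdot):\theta\in U\}$.

**Step 1: Set aside rows with large information loss.** For $u\in(0,1]$, define
$$
K(u)=\min\{K\ge0:\nu(\kappa_{\theta_*}>K)\le u^2\}.
$$
We have $K(u)>v^2$ exactly when $\nu(\kappa_{\theta_*}>v^2)>u^2$. Fubini's theorem therefore gives
$$
\int_0^1\sqrt{K(u)}\,du=\widehat\Gamma(\theta_*).\tag{4}
$$
Fix $u$, and call $b$ *good* if $\kappa_{\theta_*}(b)\le K(u)$. The other pairs have measure at most $u^2$. By Lemma 3.3, $\kappa_\theta(b)\le K(u)+2$ for every good $b$ and every $\theta\in U$.

**Step 2: Partition the parameters.** Put $\eta=u/\Lambda\le1$, and split $U$ into at most $N(\eta)$ sets of diameter at most $\eta$. In each such set $U'$, choose a point $\theta^\circ$. Define a probability measure $Q$ on comparisons as follows: draw $b\sim\nu$, draw $a$ uniformly from $[h]$, and draw $j,k$ independently from $\pi_{b,a}=\operatorname{softmax}(s_{\theta^\circ}(b,a))$. Set
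$$
\xi=\frac{u^2e^{-2K(u)-10}}{h\Lambda^2}.
$$
By Assumption 2 and (1), $U'$ splits into at most $(60/\xi)^D$ parts, within each of which any two comparison functions disagree with $Q$-probability at most $\xi$.

**Step 3: Bound the diameter of a part.** Let $\theta,\theta'$ lie in one part, and write $I(b,a)=I_{\pi_{b,a}}(s_\theta(b,a),s_{\theta'}(b,a))$. By the definition of $Q$,
$$
\mathbb E_\nu\max_aI(b,a)\le\mathbb E_\nu\sum_aI(b,a)\le h\xi.
$$
For good $b$, Assumption 1 and Lemma 3.4 give
$$
|F_\theta(b)-F_{\theta'}(b)|\le\Lambda\Big(5\eta+e^{K(u)+5}\max_a\sqrt{I(b,a)}\Big).
$$
For the other pairs the difference is at most $1$. Hence
$$
\|F_\theta-F_{\theta'}\|_{L_2(\nu)}\le u+5u+\Lambda e^{K(u)+5}\sqrt{h\xi}=7u.
$$
Counting the parts, we obtain
$$
\log N_2(7u,\mathcal F_U)\le\log N(u/\Lambda)+D\Big(2K(u)+15+\log\frac{h\Lambda^2}{u^2}\Big).\tag{5}
$$

**Step 4: Integrate and take a union bound.** Substituting (5) into (2) and using (4) gives
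$$
\widehat{\mathcal R}(\mathcal F_U)\le\frac C{\sqrt n}\Big(\mathcal J+\sqrt D\,\widehat\Gamma(\theta_*)+\sqrt{D\log(2h\Lambda)}\Big).\tag{6}
$$
This holds for every sample and every $\theta_*\in U$.

Before drawing the sample, partition $\Theta$ into $N(1)$ sets of diameter at most $1$. Apply (3) to each set with failure probability $\delta/N(1)$. For a given $\theta$, use (6) on the set containing it, with $\theta_*=\theta$. Since $\sqrt{\log N(1)}\le\mathcal J$, the cost of the union bound is absorbed. ∎

### B.3 Proof of Corollary 4.2

The volume bound gives $N(\eta)\le(1+4B/\eta)^P$, so $\mathcal J\le C\sqrt{P\log(2\Lambda B)}$. By Warren's theorem in the form given in [14], $r\ge P$ polynomials of degree at most two in $P$ variables have at most $(16er/P)^P$ sign patterns. Each comparison is either constant in $\theta$ or determined by the sign of such a polynomial. Shattering $r\ge P$ comparisons thus requires $2^r\le(16er/P)^P$, which forces $r\le CP$. Apply Theorem 4.1 with $D\le CP$. ∎

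### B.4 Proof of Theorem 4.4

Draw $(j,k)$ uniformly from $[L]^2$. Independently, let $\tau$ equal $0$ with probability $1/2$ and be standard logistic otherwise. For score vectors $s,s'$ with the same mask, let $\Delta(s,s')$ be the probability that $\mathbb 1[s_j>s_k+\tau]\ne\mathbb 1[s'_j>s'_k+\tau]$. We claim that
$$
\mathrm{TV}(q,q')\le2L^2\Delta(s,s').\tag{7}
$$

If the supports differ, some comparison with $\tau=0$ differs, and the right side is at least $1$. Otherwise let $S$ be the common support. For $j,k\in S$, put $\lambda_{jk}=q_j/(q_j+q_k)$, which is the logistic distribution function at $s_j-s_k$. Then
$$
\|q-q'\|_1\le\sum_{j,k\in S}|q_jq'_k-q_kq'_j|=\sum_{j,k\in S}(q_j+q_k)(q'_j+q'_k)\,|\lambda_{jk}-\lambda'_{jk}|.
$$
The diagonal terms vanish, and in the other terms both prefactors are at most $1$. Also $|\lambda_{jk}-\lambda'_{jk}|$ is the probability of disagreement at $(j,k)$ for logistic $\tau$. This proves (7).

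Split $\Theta$ into $N(u/\Lambda)$ sets of diameter at most $u/\Lambda$. Refine each by (1) with $\xi=u^2/(2h\Lambda^2L^2)$, using $b\sim\nu$, uniform $a$, and $(j,k,\tau)$ as above. Since $\mathrm{TV}^2\le\mathrm{TV}$, inequality (7) gives $\mathbb E_\nu\max_a\mathrm{TV}^2\le u^2/\Lambda^2$ within each part. By Assumption 1(a), each part has $L_2(\nu)$-diameter at most $2u$. The loss class $\mathcal F_\Theta$ therefore satisfies
$$
\log N_2(2u,\mathcal F_\Theta)\le\log N(u/\Lambda)+D_+\log\frac{120h\Lambda^2L^2}{u^2}.
$$
Now apply (2) and (3). ∎

## Appendix C. Proofs of the Minimax Rates

This appendix reduces the lower bounds to shattering, then constructs the required inputs.

### C.1 A Testing Lemma

The following is a form of Assouad's lemma.

**Lemma C.1.** Fix an input distribution and a finite partition of its support into cells of masses $w_i>0$. Suppose that, for every sign vector $\sigma$, some $f_\theta$ equals $\sigma_i$ on cell $i$ for all $i$. Then the minimax excess risk over distributions with this marginal is at least
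$$
\frac1{16}\sum_i\min\{w_i,\sqrt{w_i/n}\}.
$$

*Proof.* Put $\varepsilon_i=\frac14\min\{1,(nw_i)^{-1/2}\}$, and let $\mu_\sigma$ satisfy $\mathbb E[y\mid x]=\varepsilon_i\sigma_i$ on cell $i$. If $\bar f_i\in[-1,1]$ is the mean of $\hat f$ on that cell, its excess risk is $\frac12\sum_iw_i\varepsilon_i(1-\sigma_i\bar f_i)$.

Two sample laws that differ only in $\sigma_i$ have KL divergence
$$
nw_i\varepsilon_i\log\frac{1+\varepsilon_i}{1-\varepsilon_i}\le4nw_i\varepsilon_i^2\le\frac14.
$$
By Pinsker's inequality their total variation distance is at most $1/2$. For uniform $\sigma$, this gives $\mathbb E[\sigma_i\bar f_i]\le1/2$. The average excess risk is thus at least $\frac14\sum_iw_i\varepsilon_i$. ∎

### C.2 Two Retrieval Constructions

We use the nearest-address scores of [5]. Fix $m\ge1$ and put $u_g=(g+\frac12)2^{-m}$ for $0\le g<2^m$. For $i\in[P]$ and $r\in[m]$, the input $x(i,m,r)$ contains one group of identical keys for each $g$. Their score is
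$$
\beta(2\theta_iu_g-u_g^2)=\beta\theta_i^2-\beta(\theta_i-u_g)^2.
$$
Their value is the $r$-th binary digit of $u_g$, coded as $\pm1$. All remaining keys are masked. This head has scale $2\beta$. If $\theta_i$ lies in the interior of the dyadic interval with midpoint $u_g$, then group $g$ has the strictly highest score, and $\theta_i$ shares its first $m$ digits with $u_g$.

**Retrieval by selection.** Suppose $2^mM\le L$ and $0<\beta\le1$, and give each group $M$ keys. Exactly the best group is selected, so $f_\theta(x(i,m,r))$ is the $r$-th digit of $\theta_i$. Visible scores differ by at most $\beta$, so the selected group has dense mass between $2^{-m}$ and $e^\beta2^{-m}$. Hence
$$
m\log2-\beta\le\kappa\le m\log2.\tag{8}
$$

**Retrieval by large scores.** Suppose $2^m\le L$. Give each group one key, set $\beta=3\cdot4^m$, and restrict each $\theta_i$ to the midpoints $u_g$. Relative to the best key, the others have total weight at most $2\sum_{k\ge1}e^{-3k^2}<0.1$. The best key therefore has mass above $0.9$ under both $p$ and $q$, for every $M$. Thus $\kappa<1$, and the clipped prediction is again the $r$-th digit of $\theta_i$.

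In both constructions, the parameter set $\{u_0,\dots,u_{2^m-1}\}^P$ realizes every sign pattern on the $Pm$ inputs.

### C.3 Proof of Theorem 4.5

**Upper bound.** An affine head satisfies Assumption 1 with $\Lambda=2$ and $\rho=B\|\theta-\theta'\|_\infty$. Hence $\mathcal J\le C\sqrt{P\log(2+B)}$. Each comparison, with or without a threshold $\tau$, is constant in $\theta$ or is a linear threshold function of $(\theta,1)$. So $D,D_+\le P+1$.

Integrating Theorem 4.1 over $\delta$ bounds the expected uniform deviation by $C\sqrt{P(K+\log B)/n}$. Since $\varphi$ does not depend directly on $\theta$, Theorem 4.4 also applies with $\rho\equiv0$, and gives $C\sqrt{P\log L/n}$. Empirical risk minimization, to arbitrary accuracy, has excess risk at most twice the uniform deviation. The excess risk is also at most $1$.

**Lower bound.** Put
$$
m_1=\Big\lfloor\frac{K-1}{\log2}\Big\rfloor,\qquad m_2=\Big\lfloor\log_2\min\{L,\sqrt{B/6}\}\Big\rfloor\ge1.
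$$
If $m_1\ge1$, retrieval by selection with $m=m_1$ is admissible, since $2^{m_1}\le e^{K-1}\le L/M$ and $\kappa\le K$. Retrieval by large scores with $m=m_2$ is admissible, since $2\beta\le B$ and $\kappa<1\le K$. Lemma C.1 with uniform weights gives
$$
\mathfrak E_n(K)\ge\frac1{16}\min\Big\{1,\sqrt{P\max\{m_1,m_2\}/n}\Big\}.
$$
We have $m_1+2m_2\ge K$. Because $B\ge24$, we also have $m_2\ge c\min\{\log B,\log L\}$. Together these give $\max\{m_1,m_2\}\ge c\min\{K+\log B,\log L\}$, after decreasing $c$. ∎

### C.4 Proof of Theorem 4.6

Use retrieval by selection. Let each $\theta_i$ range over the midpoints at level $\lfloor\log_2(L/M)\rfloor$. Draw $m$ from its law, then draw $i\in[P]$ and $r\in[m]$ uniformly, and set $x=x(i,m,r)$. The claim about $\kappa$ is (8).

Group the inputs by $(i,r)$. On such a cell the prediction is the $r$-th digit of $\theta_i$, so all sign patterns occur. The cell has mass $\omega_r/P$, where $\omega_r=\mathbb E[\mathbb 1[m\ge r]/m]$. Once $n\omega_r\ge P$ for every nonzero $\omega_r$, Lemma C.1 gives the lower bound
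$$
\frac1{16}\sqrt{\frac Pn}\sum_r\sqrt{\omega_r}.
$$

For $l\ge0$, let $a_l=\Pr(2^l\le m<2^{l+1})$. The interval $(2^{l-1},2^l]$ contains at least $2^{l-1}$ integers $r$, and each satisfies $\omega_r\ge a_l2^{-l-1}$. Therefore
$$
\sum_r\sqrt{\omega_r}\ge2^{-3/2}\sum_l\sqrt{2^la_l}.
$$
On the other hand, $\sqrt{\Pr(m>v^2)}\le\sum_l\sqrt{a_l}\,\mathbb 1[v^2<2^{l+1}]$. Integrating gives $\Gamma(m)\le\sqrt2\sum_l\sqrt{2^la_l}$. So $\sum_r\sqrt{\omega_r}\ge\Gamma(m)/4$, which proves the lower bound.

For the upper bound, (8) shows that $\sup_\theta\widehat\Gamma(\theta)$ is at most $\Gamma$ of the empirical law of $m$. By Jensen's inequality this has expectation at most $\Gamma(m)$. Here $\mathcal J\le C\sqrt P$, $D\le P+1$ and $\Gamma(m)\ge1$. Integrating Theorem 4.1 and minimizing the empirical risk completes the proof. ∎

## Appendix D. Proofs for Several Layers

This appendix proves the results of Section 4.3.

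### D.1 Proof of Theorem 4.7

The real exponential field is o-minimal [16], so [15, Theorem 1.1] gives the following statement. For every definable set $X\subseteq\mathbb R^P\times\mathbb R^k$ there is a constant $A$ such that, for all $r\ge1$ and $y_1,\dots,y_r\in\mathbb R^k$,
$$
\#\Big\{\big(\mathbb 1[(\theta,y_i)\in X]\big)_{i\le r}:\theta\in\mathbb R^P\Big\}\le Ar^P.\tag{9}
$$
We combine (9) with the layer-by-layer counting of [17, 5].

**Step 1: A family of formulas independent of $L$.** The term of level $0$ is the map $(\theta;y)\mapsto y$, with $y\in\mathbb R^d$. To form a term of level $l$, choose one term of level $l-1$ for the query. For each head, choose between $1$ and $M$ terms of level $l-1$ for its keys. Give every chosen term its own input variables. Then take the softmax average over the chosen keys in each head, and apply $\Phi_l$.

There are finitely many terms of level at most $H$. They are definable and do not involve $L$. Once the supports in the first $l$ layers are specified, every state after layer $l$ equals a specified term evaluated at $\theta$ and some input tokens.

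Consider all formulas
$$
\psi_{l,a}(\theta,E_0,E_1)>\psi_{l,a}(\theta,E_0,E_2)\qquad\text{and}\qquad\Psi(\theta,E)>y_0,
$$
where $E_0,E_1,E_2$ are terms of level $l-1$ with separate input variables, and $E$ is a term of level $H$. Add a coordinate that selects one formula from this finite list. This yields one definable set $X$, whose constant $A$ in (9) is independent of $L$.

**Step 2: Counting.** Fix $n$ inputs and $n$ output thresholds. Specify all supports in layers $1,\dots,l-1$ on these inputs. For the parameters that produce those supports, the supports in layer $l$ are determined by at most $nhL^3$ comparisons. Each comparison is a fixed instance of $X$. By (9), there are at most $A(nhL^3)^P$ continuations.

After all supports are specified, the thresholded outputs take at most $An^P$ patterns. If the inputs are shattered, then
$$
2^n\le A^{H+1}n^{P(H+1)}(hL^3)^{PH}.
$$
We have $P(H+1)\log n\le0.09n+C_1$, where $C_1$ depends only on $P$ and $H$. Since $\log2-0.09>3/5$, taking logarithms gives $n\le5PH\log L+C_0$.

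**Step 3: The lower bound.** We use the recursive retrieval of [5], with each key repeated $M$ times. Put $m=\lfloor\log_2((L-1)/M)\rfloor$ and $G=2^m$. We may assume $m\ge1$.

Index the inputs by $(i,l_*,r)\in[P]\times[H]\times[m]$. For each $0\le g<G$, include $M$ context tokens that carry $g$ and the $r$-th bit of $g$, coded as $\pm1$. A flag keeps these tokens unchanged in every layer. The last token sees exactly these context tokens. It carries $i,l_*,G$, an output slot and a register $w$.

The first layer reads the register as $G\theta_i$. Each layer uses the scores $-(w-g-\frac12)^2$, retrieves $g$ and its bit, and updates $w\leftarrow G(w-g)$. Layer $l_*$ copies the bit to the output slot. All these maps are semialgebraic and independent of $L$, because $G$ is part of the input.

For arbitrary digits $g_{i,l}\in\{0,\dots,G-1\}$, choose
$$
\theta_i=\sum_{l=1}^Hg_{i,l}G^{-l}+\tfrac12G^{-H}.
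$$
By induction, the register entering layer $l$ lies in $(g_{i,l},g_{i,l}+1)$. The selected keys are therefore exactly the $M$ copies of $g_{i,l}$, and the output is the $r$-th bit of $g_{i,l_*}$. All $PHm$ inputs are shattered. ∎

### D.2 Proof of Proposition 4.8

Index the inputs by $i\in[P]$ and $1\le r\le\lfloor\log_2M\rfloor$. The first row has $M$ visible keys, with scores $\theta_ij/M$ and values $v_j$. At $\theta_i=g/M$, with $0\le g<M$, its output $o$ has the sign of
$$
\sum_{j=1}^Mv_je^{gj/M^2}.
$$
The matrix $(e^{gj/M^2})_{g,j}$ is a Vandermonde matrix with distinct nodes, so it is invertible. Hence we can choose $v$ so that this sum is nonzero and its sign is the $r$-th bit of $g$, for every $g$. Rescale $v$ to lie in $[-1,1]^M$. This row has $\kappa=0$. By Lemma 3.3, $o$ is $4$-Lipschitz in $\theta$.

The second row has $M$ keys with score $o$ and value $+1$, and $M$ keys with score $0$ and value $-1$. It has $\kappa\le\log2$, and its output is $\operatorname{sign}(o)$ whenever $o\ne0$. The model therefore realizes every sign pattern on $P\lfloor\log_2M\rfloor$ inputs. Lemma C.1, whose proof uses only this property, gives the stated bound. ∎
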